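# Submodular Maximization over Every Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known inapproximability results for submodular maximization under a matroid constraint choose both the objective and the matroid. We ask what can be achieved when the matroid is prescribed. For monotone objectives, we find the optimal approximation ratio, and the optimal bicriteria trade-off, of every class of matroids. Both depend on a single number, the *essential density* of the class, through the curve that Feldman and Kuhnle obtained for cardinality constraints. For example, the optimal ratio is $19/27$ for forests in planar graphs, $3/4$ in square grids and $2\sqrt2-2$ in hexagonal grids. The underlying bounds hold for each individual matroid. The cost of reaching a given ratio is governed by the number of independent sets in one efficiently computable subset of the ground set.

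For general non-negative objectives we prove a trichotomy: the optimal ratio of a class is $1$, or $1-1/e$, or at most $1/2$. We characterize the classes of each kind, as well as those whose ratio is exactly $1/2$.

**keywords:** submodular function, matroid constraint, density, bicriteria optimization, query complexity

## 1 Introduction

Let $N$ be a ground set of $n$ elements. A function $f\colon 2^N\to\mathbb R_{\ge0}$ is *submodular* if the marginal value $f(S+u)-f(S)$ of an element $u\notin S$ never increases as $S$ grows. It is *monotone* if all these marginal values are non-negative. We study the maximization of such a function, accessed through a value oracle, over the independent sets of a matroid $M=(N,\mathcal I)$. Throughout, $r$ is the rank function of $M$, $k=r(N)$ is its rank, $P$ is its matroid polytope, and $\mathrm{OPT}$ is an optimal solution. All matroids are assumed to be loopless.

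Following Feldman and Kuhnle [FK25], we also allow a bounded violation of the constraint. Let $F$ be the multilinear extension of $f$. An *$(\alpha,\beta)$-approximation algorithm* always outputs a vector $y\in[0,1]^N\cap\beta P$, and guarantees $\mathbb E[F(y)]\ge\alpha f(\mathrm{OPT})$. For integral $\beta$, such a vector can be rounded, without loss in expectation, to a union of $\beta$ independent sets [FK25, Appendix A.1]. In particular, $\beta=1$ is ordinary approximation.

Over all matroids, the optimal ratio for monotone objectives is $1-1/e$ [NW78, CCPV11]. For general objectives, it is a constant $\chi$ recently characterized by Chen et al. [CGL+26], which lies between $0.464$ and $8/17$ [AD26, AL26, FK26]. Better ratios are possible when the constraint is mild. For a cardinality constraint of *density* $c=k/n$, Feldman and Kuhnle [FK25] showed that the infeasibility needed for a monotone objective to reach the ratio $1-\varepsilon$ is
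$$
\rho(c,\varepsilon)=\begin{cases}(1-\varepsilon^c)/c & \text{if } c\le 1/2,\\[2pt] (1-\sqrt\varepsilon)^2/c+2\sqrt\varepsilon\,(1-\sqrt\varepsilon) & \text{if } c\ge1/2.\end{cases}
$$
Their result builds on [FNS11, BFNS14, FSS25].

The hardness proofs behind all these results use uniform or partition matroids, whose symmetry hides the optimal solution. In this work we ask: *how well can a submodular function be maximized over a given matroid, and which feature of the matroid decides this?* Two examples show why the question is not settled by the above results.

- Forests in simple planar graphs admit the ratio $19/27$ for monotone objectives, by the density-dependent analysis of Measured Continuous Greedy [FNS11]. These matroids may have no symmetry at all, and an algorithm could conceivably gain more by exploiting planarity.
- The natural notions of density for a matroid are $\min_{S\neq\varnothing}r(S)/|S|$ and $k/n$, and neither predicts the answer. A matroid of rank one has density $1/n$, yet is trivial. Conversely, take $\log\log n$ parallel classes of size $\sqrt n$, and let all the other elements be free. Then $k/n\to1$, yet the ratio $1-1/e$ cannot be beaten.

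### 1.1 Our Results

For $c\in(0,1)$, the *$c$-core* $D_c(M)$ of $M$ is the smallest set maximizing $c|S|-r(S)$. It can be found in polynomial time by submodular minimization, and it is empty exactly when $r(S)\ge c|S|$ for every $S$. Let
$$I_c(M)=\text{the number of independent subsets of } D_c(M).$$

The *threshold* of a class of matroids is the supremum of the ratios attainable on it with polynomially many value queries. Table 1 lists some thresholds that follow from our results.

| Forests in | Essential density | Monotone functions | General functions |
|---|---|---|---|
| complete graphs | $0$ | $1-1/e$ | in $[\chi,\,8/17]$ |
| simple graphs of treewidth at most $t$, for $t\geq3$ | $1/t$ | $1-(1-1/t)^t$ | below $1/2$ |
| simple planar graphs | $1/3$ | $19/27$ | below $1/2$ |
| square grids | $1/2$ | $3/4$ | $1/2$ |
| hexagonal grids | $2/3$ | $2\sqrt2-2$ | $1/2$ |

*Table 1: Thresholds of some classes of graphic matroids, for $\beta=1$.*

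**Results for Monotone Submodular Functions.** Our main theorem applies to each matroid separately. Its lower bound holds even for algorithms that are tailored to $M$ and have unlimited computation time.

**Theorem 1.1.** *For all constants $c,\varepsilon\in(0,1)$ and $\delta\in(0,\varepsilon]$, there is a constant $\gamma>0$ such that the following holds for monotone objectives over every matroid $M$.*

*(a) A $(1-\varepsilon-\delta,\rho(c,\varepsilon))$-approximation can be computed in time $I_c(M)\cdot\mathrm{poly}(n)$.*

*(b) Every $(1-\varepsilon+\delta,\rho(c,\varepsilon))$-approximation algorithm for $M$ makes at least $\gamma\cdot I_c(M)^\gamma$ value queries.*

The *essential density* $c^*$ of a class is the supremum of the values $c\in(0,1)$ for which $I_c(M)$ is bounded on the class by a polynomial in $n$. It is $0$ if there is no such value. For $\beta\ge1$, define $\alpha(0,\beta)=1-e^{-\beta}$ and $\alpha(c,\beta)=1$ when $c\beta\ge1$. Otherwise, define $\alpha(c,\beta)=1-\varepsilon$, where $\varepsilon$ solves $\rho(c,\varepsilon)=\beta$.

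**Corollary 1.2.** *For every class of matroids and every $\beta\ge1$, the threshold for monotone objectives with infeasibility ratio $\beta$ is $\alpha(c^*,\beta)$, and every smaller ratio is attainable in polynomial time. In particular, for $\beta=1$ the threshold is $1-1/e$ if $c^*=0$, and otherwise it is*
$$
1-(1-c^*)^{1/c^*}\quad\text{if }c^*\le\tfrac12,\qquad\qquad 1-\frac{1-c^*}{1+2\sqrt{c^*(1-c^*)}}\quad\text{if }c^*\ge\tfrac12 .
$$

Thus, $1-1/e$ can be beaten on a class if and only if $c^*>0$, and the class admits a randomized approximation scheme if and only if $c^*=1$.

For uniform matroids, Theorem 1.1 recovers the result of [FK25]. When the core is empty and $c\le1/2$, part (a) is essentially due to [FNS11]. For $c>1/2$ it improves on [FNS11], whose ratio for hexagonal grids is about $0.808$, compared to our $0.828$. The main contribution is part (b). To our knowledge, no previous tight lower bound applied to an arbitrary matroid.

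The proof starts from a special feature of the hard instances of [FK25]: they hide a *single* optimal solution, and so need concentration rather than symmetry. We hide a random base instead of a random set. In a general matroid, the hardness may be spread over many parts with very different ranks and densities. We combine these parts by giving element $u$ the weight $\ln(1/x_u)$, where $x$ is the minimum-norm point of the base polytope. With these weights, the entire core acts as one budget, and a random base is concentrated with failure probability $I_c(M)^{-\Omega(1)}$.

**Results for General Submodular Functions.** Let $Q(M,\alpha)$ be the least number $q\geq1$ of queries that suffices for $(\alpha,1)$-approximation of every non-negative submodular function over $M$. We write $X\lesssim Y$ if $X\le C(nY)^C$ for a constant $C$ independent of $M$. We write $X\approx Y$ if this holds in both directions. Let $X_c(M)=\min\{2^k,I_c(M)\}$.

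**Theorem 1.3.** *The following statements hold for every matroid $M$.*

*(a) If $1-1/e<\alpha<1$, then $Q(M,\alpha)\approx|\mathcal I|$.*

*(b) If $1/2<\alpha<1-1/e$, then $Q(M,\alpha)\approx2^k$.*

*(c) Let $c\in(0,1/2)$. If $\alpha<\frac12-\frac{(1-2c)^2}{2}$, then $Q(M,\alpha)\lesssim X_c(M)$. If $\frac12-\frac{(1-2c)^2}{160}<\alpha<1$, then $X_c(M)\lesssim Q(M,\alpha)$.*

*(d) If $8/17<\alpha<1$, then $X_c(M)\lesssim Q(M,\alpha)$ for some $c>0$ depending only on $\alpha$.*

*The upper bounds also hold for the running time.*

Define $c^\circ$ like $c^*$, but using $X_c(M)$ and $c\in(0,1/2)$. The next corollary is immediate from Theorem 1.3.

**Corollary 1.4.** *For general objectives, the threshold of a class is $1$ if $|\mathcal I|$ is polynomially bounded. Otherwise, it is $1-1/e$ if $k=O(\log n)$. For every other class it is $\frac12-\Theta((1-2c^\circ)^2)$, and it is at most $8/17$ if $c^\circ=0$.*

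Aggarwal and Lu [AL26] proved a quadratic deficit of this kind for the *worst* down-closed convex set containing $c\mathbf 1$. Feldman and Kuhnle [FK26] proved the bound $8/17$ for uniform and partition matroids. Parts (c) and (d) show that no matroid with a large core and a large rank escapes these barriers. The ratio $1-1/e$ was obtained in fixed-parameter time by Nematollahi, Vladu and Zhao [NVZ25]. We include a short proof because part (b) needs the dependence $2^{O(k)}$.

We end with two remarks. First, we do not determine the exact value of a threshold that is below $1/2$. Second, our algorithms access $M$ through an independence oracle, and we ignore numerical precision, which costs an arbitrarily small term in the ratio.

## 2 Preliminaries

For a vector $y$ and a set $S$, let $y(S)=\sum_{u\in S}y_u$. Let $\mathsf R(y)$ contain each element $u$ independently with probability $y_u$, so that $F(y)=\mathbb E[f(\mathsf R(y))]$. We use $\odot$ and $\vee$ for the coordinate-wise product and maximum, and write $t_+=\max\{t,0\}$. Scalar functions act on vectors coordinate-wise.

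Let $\mu=\max_{|S|\le1}f(S)$. Then $\mu\le f(\mathrm{OPT})$, and submodularity gives $f(S)\le n\mu$ for every $S$.

### 2.1 Matroids

Recall that $P=\{y\ge0: y(S)\le r(S)\text{ for all }S\}$. The base polytope is $\mathcal B=\{y\in P:y(N)=k\}$. We refer to [Sch03] for standard facts about these polytopes.

**Lemma 2.1 ([CVZ10]).** *For every $p\in\mathcal B$ there is a random base $O$ with marginals $p$ such that, for every $S\subseteq N$,*
$$\Pr[S\subseteq O]\le\prod_{u\in S}p_u\qquad\text{and}\qquad\Pr[S\cap O=\varnothing]\le\prod_{u\in S}(1-p_u).$$

For such a base, every vector $d\ge0$ and every real $\lambda$ obey
$$
\mathbb E\big[e^{\lambda d(O)}\big]\le\prod_{u\in N}\big(1+p_u(e^{\lambda d_u}-1)\big).\tag{1}
$$
Indeed, $e^{\lambda d(O)}$ is a multilinear polynomial with non-negative coefficients in the indicators of $u\in O$ when $\lambda\ge0$, and in the indicators of $u\notin O$ when $\lambda<0$.

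**Lemma 2.2 ([Gre73]).** *Given bases $B_0,O$ and a set $Z\subseteq B_0$, there is a set $Y\subseteq O$ such that $(O\setminus Y)\cup Z$ and $(B_0\setminus Z)\cup Y$ are both bases.*

Counting elements shows that both unions in Lemma 2.2 are disjoint unions.

### 2.2 Tools for Lower Bounds

**Observation 2.3.** *Let $y(S)=\sum_{u\in S}y^u$ for non-negative vectors $y^u$. Suppose that $\Psi$ has a continuous, coordinate-wise non-increasing gradient on a convex set containing all the vectors $y(S)$. Then $S\mapsto\Psi(y(S))$ is submodular, and it is monotone if $\nabla\Psi\ge0$.*

*Proof.* The marginal value of $u\notin S$ is $\int_0^1\langle\nabla\Psi(y(S)+ty^u),y^u\rangle\,dt$. ∎

The next lemma is the usual indistinguishability argument (see, e.g., [FMV11, Von13]).

**Lemma 2.4.** *Let $g$ be a fixed objective whose multilinear extension is at most $B$ on $[0,1]^N\cap\beta P$. Let $f$ be a random objective with values in $[0,V]$ whose expected optimal value is at least $A$. Assume $\Pr[f(S)\ne g(S)]\le\pi$ for every fixed $S$. If an algorithm guarantees $(\alpha,\beta)$-approximation for all these objectives using at most $q$ queries, then*
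$$\alpha A\le B+(q+1)\pi V.$$

*Proof.* Fix the random bits of the algorithm, and let $y$ be its output on $g$. With probability at least $1-q\pi$, the function $f$ agrees with $g$ on all the queries of this run, and then the output on $f$ is also $y$. Hence, the expected value of the output on $f$ is at most
$$\mathbb E[f(\mathsf R(y))]+q\pi V\le\mathbb E[g(\mathsf R(y))]+(q+1)\pi V.$$
Averaging over the random bits completes the proof. ∎

## 3 Warmup

To illustrate the main idea, we first treat matroids that are equally dense everywhere.

**Theorem 3.1.** *Fix $c\in(0,1/2]$, $\varepsilon\in(0,1)$ and $\delta\in(0,\varepsilon]$. If $c\mathbf 1\in\mathcal B$, then $(1-\varepsilon+\delta,\rho(c,\varepsilon))$-approximation of monotone objectives over $M$ requires $2^{\Omega(n)}$ queries.*

We use the following function. It is the function of [FK25, Section 4.2.2], rescaled and extended to an unbounded domain.

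**Lemma 3.2.** *Let $c,\eta\in(0,1/2]$ and $\Gamma_c(t)=1-(1-ct)_+^{1/c}$. There is a function $\Phi_c\colon[0,1]\times[0,\infty)\to[0,1]$ with a continuous, non-negative and non-increasing gradient such that $\Phi_c(1,0)\ge1-\eta$, and*
$$\Phi_c(a,b)=\Gamma_c(a+b)\qquad\text{whenever }a\le c(a+b)+\eta .$$

*Proof.* The last condition prescribes $\Phi_c$ in the region $a\le\frac{cb+\eta}{1-c}$. Let $\ell=1+\eta-\frac{cb+\eta}{1-c}$, and in the remaining region define
$$\Phi_c(a,b)=1-\ell^{1/c-1}(1+\eta-a).$$
In this region $\eta\le1+\eta-a\le\ell\le1$. Therefore, $\Phi_c\in[0,1]$ and $\Phi_c(1,0)\ge1-\eta$.

In the first region, both partial derivatives equal $(1-c(a+b))_+^{1/c-1}$. In the second region,
$$\partial_a\Phi_c=\ell^{1/c-1}\qquad\text{and}\qquad\partial_b\Phi_c=\ell^{1/c-2}(1+\eta-a).$$
On the common boundary $1-c(a+b)=1+\eta-a=\ell$, so the values and the derivatives agree there. Since $1/c\ge2$, all the derivatives are non-negative and non-increasing in both variables. ∎

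*Proof of Theorem 3.1.* Set $\eta=\delta/2$, and draw $O$ by Lemma 2.1 with $p=c\mathbf 1$. Define
$$f(S)=\Phi_c\big(|S\cap O|/k,\ |S\setminus O|/k\big)\qquad\text{and}\qquad g(S)=\Gamma_c(|S|/k).$$
Both functions are monotone and submodular by Observation 2.3, and $f(O)\ge1-\eta$. Since $\Gamma_c$ is concave and non-decreasing, the multilinear extension of $g$ is at most $\Gamma_c(\rho(c,\varepsilon))=1-\varepsilon$ on $\rho(c,\varepsilon)P$.

The inequality $f(S)\ne g(S)$ requires $|S\cap O|>c|S|+\eta k$. By (1), Hoeffding's bound applies, so this has probability at most $e^{-2\eta^2c^2n}$. Lemma 2.4 now proves the theorem. ∎

## 4 The Core of a Matroid

This section develops the tools that replace the assumption $c\mathbf 1\in\mathcal B$. Fix $c\in(0,1)$ and let $D=D_c(M)$. Let $x$ be the point of $\mathcal B$ of minimum Euclidean norm. The next lemma is due to Fujishige [Fuj80], and we prove it for completeness.

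**Lemma 4.1.** *Every set $S_t=\{u:x_u\le t\}$ obeys $x(S_t)=r(S_t)$. Moreover, $x$ is positive, and $D=\{u:x_u<c\}$.*

*Proof.* By optimality, $x$ minimizes the linear function
$$y\mapsto\langle x,y\rangle=\int_0^1(k-y(S_t))\,dt$$
over $\mathcal B$. We have $y(S_t)\le r(S_t)$, and the greedy algorithm finds a base that attains equality for all $t$ simultaneously. Thus, $x$ attains equality as well. In particular, $r(S_0)=0$, so $S_0$ is empty.

Finally, $c|S|-r(S)\le\sum_{u\in S}(c-x_u)$ for every $S$. The smallest maximizer of the right hand side is $\{u:x_u<c\}$, and this set attains equality. ∎

In the rest of this section, assume $D\neq\varnothing$. Define
$$
w_u=\begin{cases}\ln(1/x_u)&\text{if }u\in D,\\0&\text{otherwise,}\end{cases}\qquad\qquad H=\langle w,x\rangle>0 .
$$
The number $H$ serves both as a budget and as a measure of the size of the core.

**Lemma 4.2.** *Every $y\in P$ obeys $\langle w,y\rangle\le H$. Moreover, $\ln I_c(M)\le\big(1+\frac1{\ln(1/c)}\big)H$.*

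*Proof.* The weight $w_u$ is a non-negative, non-increasing function of $x_u$. Hence, $w$ is a non-negative combination of the vectors $\mathbf 1_{S_t}$, and the first claim follows from Lemma 4.1.

Consequently, every independent set $J\subseteq D$ has $\prod_{u\in J}x_u=e^{-w(J)}\ge e^{-H}$. Summing over these sets gives
$$I_c(M)\,e^{-H}\le\prod_{u\in D}(1+x_u)\le e^{x(D)}.$$
It remains to note that $H\ge x(D)\ln(1/c)$. ∎

Next, we move the large coordinates of $x$ in the core to two prescribed values.

**Lemma 4.3.** *Let $j\ge2$ be an integer with $c\le2/j$. There are a vector $p\in\mathcal B$ with $\langle w,p\rangle=H$ and a partition $D=L\cup T$ such that*

- *$p_u\le\min\{x_u,1/j\}$ for $u\in L$, and $p_u=2/j\le2x_u$ for $u\in T$;*
- *$\theta\triangleq\frac1H\sum_{u\in T}w_up_u$ is at most $\big(2-\frac2{jc}\big)_+$.*

*Proof.* If $c\le1/j$, take $p=x$ and $T=\varnothing$. Otherwise, let $U=D\setminus S_{1/j}$. By Lemma 4.1, $x$ lies in the face of $\mathcal B$ on which the constraints of $S_{1/j}$ and $D$ are tight. This face is the product of the base polytopes of $M|S_{1/j}$, $(M|D)/S_{1/j}$ and $M/D$.

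Denote the middle factor by $\mathcal B'$. The polytope $j\mathcal B'\cap[1,2]^U$ contains the restriction of $jx$ to $U$. It is integral, being the intersection of an integral base polytope with an integral box. Therefore, $x=\mathbb E[p]$ for a random vector $p\in\mathcal B$ that agrees with $x$ outside $U$, and takes only the values $1/j$ and $2/j$ on $U$.

By Lemma 4.2, $\langle w,p\rangle=H$ with probability one. The first bullet holds for $T=\{u\in U:p_u=2/j\}$. Each $u\in U$ belongs to $T$ with probability $jx_u-1$, and thus
$$
\mathbb E[\theta]=\frac1H\sum_{u\in U}w_ux_u\Big(2-\frac2{jx_u}\Big)\le2-\frac2{jc}.
$$
Hence, some realization of $p$ obeys the second bullet too. ∎

Given such a vector $p$, we write $\tau=1-\theta$, and let $O$ be the random base of Lemma 2.1. Since $w(O)\le H$ and $\mathbb E[w(O)]=H$, we always have $w(O)=H$.

The weights can be as large as $\ln n$, so a standard Chernoff bound loses this factor in the exponent. The next lemma avoids the loss, using the fact that heavy elements are rarely chosen.

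**Lemma 4.4.** *Let $0<\eta\le1\le K$. If $0\le d\le w$ and $d(N)\le KH$, then*
$$\Pr\big[\,|d(O)-\langle d,p\rangle|>\eta H\,\big]\le2e^{-\eta^2H/(4K)}.$$

*Proof.* Every $u\in D$ has $p_u\le2x_u=2e^{-w_u}$. Thus, for $|\lambda|\le1/2$,
$$
p_u\big(e^{\lambda d_u}-1-\lambda d_u\big)\le\tfrac12p_u\lambda^2d_u^2e^{w_u/2}\le\lambda^2d_u\cdot w_ue^{-w_u/2}\le\lambda^2d_u .
$$
Together with (1), this yields $\mathbb E\big[e^{\lambda(d(O)-\langle d,p\rangle)}\big]\le e^{\lambda^2KH}$. Now apply Markov's inequality with $\lambda=\pm\eta/(2K)$. ∎

## 5 Monotone Submodular Functions

Sections 5.1 and 5.2 prove the two parts of Theorem 1.1. Section 5.3 derives the consequences for classes of matroids.

### 5.1 The Algorithm

The algorithm guesses $\mathrm{OPT}\cap D$, and then solves a problem whose polytope contains $c\mathbf 1$. For the second step, we use the reduction to online linear optimization of Pedramfar and Aggarwal [PA24], which requires the inequality in the next lemma. Case (i) recasts the analysis of [FNS11]. Cases (ii) and (iii) use the double greedy comparison in the form used by [AL26], with the coefficients found in [BFNS14, FK25].

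**Lemma 5.1.** *Let $\varepsilon,s\in(0,1)$, and consider one of the following cases.*

*(i) $f$ is monotone, $\varphi(t)=1-\varepsilon^t$ and $\lambda=1-\varepsilon$.*

*(ii) $f$ is monotone, $\varphi(t)=(1-s)^2+2s(1-s)t$ and $\lambda=1-s^2$.*

*(iii) $f$ is general, $\varphi$ is as in (ii) and $\lambda=2s(1-s)$.*

*For every $p\in[0,1]^N$ there is a vector $v(p)$ such that*
$$F(\varphi(p))\ge\lambda f(S)+\langle v(p),p-\mathbf 1_S\rangle\qquad\text{for every }S\subseteq N.\tag{2}$$
*An unbiased estimate of $v(p)$ with entries in $[-n\mu,n\mu]$ can be sampled in polynomial time.*

*Proof.* In case (i), let $y(t)=\mathbf 1-e^{-tp}$ and $v_t=(\mathbf 1-y(t))\odot\nabla F(y(t))$. Then $\frac d{dt}F(y(t))=\langle v_t,p\rangle$. Monotonicity and submodularity give $f(S)\le F(y(t))+\langle v_t,\mathbf 1_S\rangle$. Hence,
$$\frac d{dt}\big[e^tF(y(t))\big]\ge e^t\big(f(S)+\langle v_t,p-\mathbf 1_S\rangle\big).$$
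Integrating over $[0,\ln\varepsilon^{-1}]$ proves (2) with $v(p)=\varepsilon\int_0^{\ln\varepsilon^{-1}}e^tv_t\,dt$.

In the other two cases, identify $N$ with $[n]$, and let $z=\varphi(p)$ and $\kappa=2s(1-s)$. Define
$$a_i=\partial_iF(z_1,\dots,z_{i-1},0,\dots,0),\qquad b_i=-\partial_iF(z_1,\dots,z_{i-1},1,\dots,1).$$
Submodularity gives $a_i+b_i\ge0$. By telescoping,
$$\sum_iz_ia_i=F(z)-f(\varnothing)\qquad\text{and}\qquad\sum_i(1-z_i)b_i=F(z)-f(N).$$

Now turn $o=\mathbf 1_S$ into $z$ one coordinate at a time. Step $i$ decreases $F$ by $o_i-z_i$ times a partial derivative that lies in $[-b_i,a_i]$. Therefore,
$$f(S)\le F(z)+\Lambda(o),\qquad\text{where}\quad\Lambda(o)=\sum_i\big[o_i(1-z_i)a_i+(1-o_i)z_ib_i\big].$$
Substituting $\kappa p_i=z_i-(1-s)^2$ verifies the identities
$$s^2z_i-\kappa p_i(1-z_i)=(1-s)^2(1-z_i)-\kappa(1-p_i)z_i=(z_i-1+s)^2 .$$
Since $a_i+b_i\ge0$ and $f(\varnothing)\ge0$, they imply
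$$\kappa\Lambda(p)\le s^2F(z)+(1-s)^2\big(F(z)-f(N)\big).$$
Using $\kappa+s^2+(1-s)^2=1$, we get
$$F(z)\ge\kappa f(S)+\kappa\big(\Lambda(p)-\Lambda(o)\big)+(1-s)^2f(N).$$
This proves (2) with $v_i(p)=\kappa\big((1-z_i)a_i-z_ib_i\big)$, because $f(N)\ge f(S)$ in case (ii) and $f(N)\ge0$ in case (iii).

In all cases, each entry of $v(p)$ is a combination of marginal values of $f$ whose coefficients are non-negative and sum to at most $1$. Sampling from this combination gives the required estimate. ∎

For an independent set $J\subseteq D$, let $M_J$ be the direct sum of the free matroid on $J$ and the restriction of $M/J$ to $N\setminus D$. Its matroid polytope $P_J$ is contained in $P$ once we pad it with zeros.

> **Algorithm 1** $(f,M,c,\varphi,\delta)$
>
> 1. Compute $D=D_c(M)$, and let $R=\lceil n^4/\delta^2\rceil$.
> 2. For every independent set $J\subseteq D$:
>    - Restrict $f$ to $J\cup(N\setminus D)$, and let $p^1=\mathbf 0$.
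>    - For $t=1,\dots,R$, sample an estimate $\hat v^t$ of $v(p^t)$. Let $p^{t+1}$ be the Euclidean projection of $p^t+\hat v^t/(n\mu\sqrt R)$ onto $P_J$.
>    - Let $y^J=\varphi(p^t)$ for a uniformly random $t\in[R]$, padded with zeros on $D\setminus J$.
> 3. Estimate each value $F(y^J)$ by sampling, and return the best vector.

**Proposition 5.2.** *In each case of Lemma 5.1, Algorithm 1 is a $(\lambda-O(\delta),\varphi(c)/c)$-approximation algorithm running in time $I_c(M)\cdot\mathrm{poly}(n,1/\delta)$.*

*Proof.* We start with the infeasibility ratio. By the submodularity of $r$ and Lemma 4.1, every $S\subseteq N\setminus D$ obeys
$$r(S\cup J)-r(J)\ge r(S\cup D)-r(D)\ge x(S\cup D)-x(D)\ge c|S| .$$
Thus, $c\mathbf 1\in P_J$. The function $\varphi$ is concave and non-decreasing, and $\varphi(0)\ge0$. Its tangent at $c$ therefore has the form $A+Bt$ with $A,B\ge0$. For $p\in P_J$ we get
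$$\varphi(p)\le\frac Ac\cdot c\mathbf 1+Bp\in\Big(\frac Ac+B\Big)P_J=\frac{\varphi(c)}cP_J .$$
Since $P_J$ is down-closed, this proves the infeasibility ratio.

Consider now $J=\mathrm{OPT}\cap D$, for which $\mathbf 1_{\mathrm{OPT}}\in P_J$. We may assume $\mu>0$, as otherwise $f\equiv0$. The diameter of $P_J$ is at most $\sqrt n$, and $\|\hat v^t\|_2\le n^{3/2}\mu$. The regret bound of projected gradient ascent [Zin03] gives
$$\frac1R\sum_{t=1}^R\langle\hat v^t,\mathbf 1_{\mathrm{OPT}}-p^t\rangle\le\frac{n^2\mu}{\sqrt R}\le\delta\mu.$$
Taking expectations and using (2), we obtain $\mathbb E[F(y^J)]\ge(\lambda-\delta)f(\mathrm{OPT})$.

There are at most $2^n$ candidates, and $f\le n\mu$. Hence, polynomially many samples per candidate make all the estimates accurate to within $\delta\mu$ with probability $1-\delta$. The last step therefore loses only $O(\delta)$ in the ratio. Finally, the independent subsets of $D$ can be listed in polynomial time per set, and projection onto a matroid polytope takes polynomial time. ∎

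Theorem 1.1(a) follows by using case (i) when $c\le1/2$, and case (ii) with $s=\sqrt\varepsilon$ when $c>1/2$. In both cases $\lambda=1-\varepsilon$ and $\varphi(c)/c=\rho(c,\varepsilon)$.

### 5.2 Proof of Theorem 1.1(b)

We may assume $D\ne\varnothing$, since otherwise $I_c(M)=1$. Here and below, every algorithm is charged for at least one query. Set
$$c'=\min\{c,1/2\},\qquad s=\sqrt\varepsilon,\qquad\eta=\delta/2,\qquad\rho=\rho(c,\varepsilon).$$
Apply Lemma 4.3 with $j=2$, which gives $\tau\ge\min\{1,1/c-1\}$. The elements of $T$ have $p_u=1$, so we always have
$$T\subseteq O,\qquad w(T)=\theta H,\qquad w(O\cap L)=\tau H.$$

For $S\subseteq N$, let
$$a(S)=\frac{w(S\cap L\cap O)}{\tau H}\in[0,1]\qquad\text{and}\qquad b(S)=\frac{w((S\cap L)\setminus O)}{\tau H}.$$
The two objectives are
$$f(S)=\tau\,\Phi_{c'}\big(a(S),b(S)\big)+\frac{s\,w(S\cap T)}H,\qquad g(S)=\tau\,\Gamma_{c'}\Big(\frac{w(S\cap L)}{\tau H}\Big)+\frac{s\,w(S\cap T)}H .$$
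The linear term plays the role of the extra elements in [FSS25, FK25]. Both functions are monotone and submodular, and $g$ does not depend on $O$. Let $A=\tau+s\theta=s+\tau(1-s)$. Then $0\le f\le A$ and $f(O)\ge(1-\eta)A$.

**Lemma 5.3.** *For every fixed $S$, $\Pr[f(S)\ne g(S)]\le\pi\triangleq2e^{-\eta^2\tau^2c'H/4}$.*

*Proof.* The sum $a(S)+b(S)=w(S\cap L)/(\tau H)$ is deterministic. By Lemma 3.2, a disagreement requires $a(S)>c'(a(S)+b(S))+\eta$. This is impossible when $a(S)+b(S)\ge1/c'$, because $a(S)\le1$.

Otherwise, $w(S\cap L)\le H/c'$. Since $p_u\le c'$ on $L$, we have $\mathbb E[a(S)]\le c'(a(S)+b(S))$. It remains to apply Lemma 4.4 with $d=w\odot\mathbf 1_{S\cap L}$, $K=1/c'$ and deviation $\eta\tau H$. ∎

**Lemma 5.4.** *Every $y\in[0,1]^N\cap\rho P$ obeys $\mathbb E[g(\mathsf R(y))]\le(1-\varepsilon)A$.*

*Proof.* By Lemma 4.2, $\mathbb E[w(\mathsf R(y))]\le\rho H$. If $c\le1/2$, then $T=\varnothing$ and $\tau=A=1$. Jensen's inequality then gives the bound $\Gamma_c(\rho)=1-\varepsilon$.

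Assume now $c>1/2$. Since $\Gamma_{1/2}(t)\le st+(1-s)^2$ for all $t\ge0$, we have $g(S)\le s\,w(S)/H+\tau(1-s)^2$. Moreover, $1/c\le1+\tau$ implies $\rho\le1-s^2+\tau(1-s)^2$. Therefore,
$$\mathbb E[g(\mathsf R(y))]\le s\rho+\tau(1-s)^2\le s(1-s^2)+\tau(1-s)^2(1+s)=(1-s^2)A.\qquad∎$$

By Lemma 2.4, a $(1-\varepsilon+\delta,\rho)$-approximation algorithm making $q$ queries must obey
$$(1-\varepsilon+\delta)(1-\eta)\le1-\varepsilon+(q+1)\pi.$$
Hence, $q\ge\delta/(4\pi)$. By Lemma 4.2, this is at least $\gamma I_c(M)^\gamma$ for some $\gamma>0$ depending only on $c$ and $\delta$. This completes the proof of Theorem 1.1.

### 5.3 Classes of Matroids

*Proof of Corollary 1.2.* The quantity $I_c(M)$ is non-decreasing in $c$ by Lemma 4.1. The function $\rho(c,\cdot)$ decreases from $1/c$ to $0$, and $\alpha(\cdot,\beta)$ is continuous on $[0,1]$.

For $0<c<c^*$, Theorem 1.1(a) gives every ratio below $\alpha(c,\beta)$ in polynomial time. If $c^*=0$, Measured Continuous Greedy gives every ratio below $1-e^{-\beta}$ [FNS11]. Conversely, suppose $\alpha(c^*,\beta)<1$, which means $c^*<1/\beta$. For every $c\in(c^*,1/\beta)$, Theorem 1.1(b) rules out all ratios above $\alpha(c,\beta)$. Now let $c$ tend to $c^*$. ∎

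**Observation 5.5.** *Let $d\in(0,1)$. Suppose that $r(S)\ge d|S|$ for all sets in all the matroids of a class, and that $k/n\to d$ along a sequence in the class with $n\to\infty$. Then $c^*=d$ and $c^\circ=\min\{d,1/2\}$.*

*Proof.* For $c\le d$, all the cores are empty. For $c>d$, the definition of the core gives $c|D|\ge cn-k=\Omega(n)$ along the sequence. Hence, $X_c(M)\ge2^{r(D)}\ge2^{d|D|}=2^{\Omega(n)}$. ∎

The standard edge counts for planar graphs of a given girth, and for graphs of a given treewidth, now yield the densities in the last four rows of Table 1. For the complete graph on $\nu$ vertices, symmetry gives $x=\frac2\nu\mathbf 1$, and thus $c^*=c^\circ=0$.

## 6 General Submodular Functions

This section proves Theorem 1.3. The upper bounds appear in Section 6.1, and the lower bounds in Section 6.2.

### 6.1 Algorithms

The upper bound of part (a) is exhaustive search. The next proposition gives the upper bound of part (b).

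**Proposition 6.1.** *For every constant $\delta\in(0,1/3)$, a $(1-1/e-O(\delta),1)$-approximation can be computed in time $2^{k/\delta}\,\mathrm{poly}(n)$.*

*Proof.* We run Measured Continuous Greedy [FNS11] from $y=\mathbf 0$ for $R=\lceil2n^3/\delta\rceil$ steps, and allow elements to be *frozen*. Each step estimates the vector $(\mathbf 1-y)\odot\nabla F(y)$, and finds an independent set $S$ of non-frozen elements with maximum estimated weight. It then adds $\frac1R\mathbf 1_S\odot(\mathbf 1-y)$ to $y$.

When a coordinate $y_u$ first reaches $\delta$, the execution splits into two branches, and $u$ is frozen in one of them. Since $y\in P$ throughout, each execution splits at most $k/\delta$ times. We return the best final vector, selected as in Algorithm 1.

Consider the execution that freezes $u$ exactly when $u\notin\mathrm{OPT}$. In this execution, $\mathrm{OPT}$ is always a candidate for $S$. By submodularity, its true weight is at least $F(y\vee\mathbf 1_{\mathrm{OPT}})-F(y)$. Moreover, $y_u\le2\delta$ for every $u\notin\mathrm{OPT}$. Thus, $F(y\vee\mathbf 1_{\mathrm{OPT}})\ge(1-2\delta)f(\mathrm{OPT})$ by [BFNS14, Lemma 2.2].

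The second-order error of a step is at most $n^3\mu/R^2$. With polynomially many samples, the expected loss in the weight of $S$ is at most $\delta\mu/2$. Hence, each step increases $F(y)$ in expectation by at least
$$\tfrac1R\big[(1-3\delta)f(\mathrm{OPT})-F(y)\big].$$
After $R$ steps, $\mathbb E[F(y)]\ge(1-1/e)(1-3\delta)f(\mathrm{OPT})$. ∎

For part (c), Proposition 6.1 suffices when $X_c(M)=2^k$. Otherwise, apply Proposition 5.2 in case (iii) with $s=\sqrt{1-c}/(\sqrt c+\sqrt{1-c})$. Writing $t=2\sqrt{c(1-c)}$, we get $\varphi(c)/c=1$ and
$$\lambda=\frac t{1+t}=\frac12-\frac{(1-2c)^2}{2(1+t)^2}\ge\frac12-\frac{(1-2c)^2}2 .$$
The constant in this bound can be improved by running the algorithm of [AL26] on each $M_J$ instead.

### 6.2 Inapproximability Results

For every constant $\alpha>1/2$, unconstrained $\alpha$-approximation over $k$ elements requires $2^{\Omega(k)}$ queries [FMV11]. Placing these instances on a base of $M$ proves the lower bound of part (b).

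If $\alpha>1-1/e$, choose $c>0$ with $\alpha(c,1)<\alpha$. Then Theorem 1.1(b) also gives $I_c(M)\lesssim Q(M,\alpha)$. By Lemma 4.1, $|N\setminus D|\le k/c$, and so $|\mathcal I|\le I_c(M)\cdot2^{k/c}$. This proves part (a).

For parts (c) and (d), we embed symmetric instances into an arbitrary matroid. Suppose that the coordinates of a vector $y$ are divided into blocks. Let $\bar y$ be the vector obtained by averaging within each block. Let $\Omega$ be a full-dimensional convex set of non-negative vectors that is closed under $y\mapsto\bar y$.

**Definition 6.2.** A twice continuously differentiable function $\Psi$ is *$C$-admissible* on $\Omega$ if, on $\Omega$:

- its values lie in $[0,C]$, its first partial derivatives in $[-C,C]$, and its second partial derivatives in $[-C,0]$;
- whenever $y=\bar y$, the partial derivatives at $y$ are equal within each block;
- $\Psi(y)=\Psi(\bar y)$ whenever $\|y\|_1\ge C$.

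We need a variant of Vondrák's smoothing lemma [Von13] that allows an unbounded domain. It is proved in Appendix A.

**Lemma 6.3.** *Let $\Psi$ be $C$-admissible on $\Omega$, and let $\xi>0$. There is a non-negative function $\hat\Psi$ on $\Omega$ with continuous non-positive second partial derivatives such that $|\hat\Psi-\Psi|\le\xi$, and*
$$\hat\Psi(y)=\hat\Psi(\bar y)\qquad\text{whenever }\|y-\bar y\|_2\le\zeta\text{ or }\|y\|_1\ge C.$$
*Here $\zeta>0$ depends only on $C$, $\xi$ and the dimension.*

Fix $j\ge4$ and $c$ such that either $j=4$ and $c<1/2$, or $c\le1/j$. We may again assume $D\neq\varnothing$, and apply Lemma 4.3. In both cases $p_u=1/2$ for every $u\in T$ (in the second case $T$ is empty), and $\tau\ge1-2c$.

We use vectors $y=(a,b,h,z)$ with four blocks:
$$a\in[0,2]^2,\qquad b\in[0,\infty)^j,\qquad h\in[0,1]^2,\qquad z\in[0,1]^j.$$
Let $\Omega$ consist of those vectors for which $b_i\ge\bar b-1$ for all $i$, where $\bar b$ is the average of $b$. The hidden solution will be close to the vector $y^*$ given by
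$$a=(\theta,0),\qquad b=(\tau,0,\dots,0),\qquad h=(0,1),\qquad z=(0,1,\dots,1).$$

**Proposition 6.4.** *Let $\Psi=\Psi_1+\Psi_2$, where $\Psi_1$ is a $C$-admissible function of $(a,h,z)$ on its box, and $\Psi_2$ is $C$-admissible on $\Omega$. Suppose that $\Psi(y)\le B$ whenever $y=\bar y$ and $\|a\|_1+\|b\|_1\le1$. If $\alpha\le1$ and $\alpha\Psi(y^*)\ge B+\delta$ for some $\delta>0$, then $Q(M,\alpha)\ge\gamma X_c(M)^\gamma$. Here $\gamma>0$ depends only on $j,c,C$ and $\delta$.*

*Proof.* Let $\xi>0$ be sufficiently small in terms of $j$, $C$ and $\delta$, and let $m=2j\lfloor\xi k/(4j)\rfloor$. If $m=0$, then $k$ is bounded and the claim is trivial. Otherwise, $m\ge\xi k/4$.

*The objectives.* Fix a base $B_0$ of weight $H$, and let $Z$ consist of its $2m$ lightest elements. Then $w(Z)\le\xi H$. Split $Z$ into two fixed sets $Z',Z''$ of size $m$. Independently of $O$, partition $Z'$ uniformly at random into two equal parts $Z'_1,Z'_2$, and $Z''$ into $j$ equal parts $Z''_1,\dots,Z''_j$. Define $y(S)$ by
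$$
a_1=\frac{w(S\cap T\cap O)}H,\qquad a_2=\frac{w((S\cap T)\setminus O)}H,\qquad h_i=\frac{|S\cap Z'_i|}{|Z'_i|},\qquad z_i=\frac{|S\cap Z''_i|}{|Z''_i|},
$$
$$
b_2=\dots=b_j=\frac1H\sum_{u\in(S\cap L)\setminus O}\frac{w_u}{j(1-p_u)},\qquad b_1=\frac{w(S\cap L)}H-(j-1)b_2 .
$$
The vector $\bar y(S)$ is deterministic, and it equals $\mathbb E[y(S)]$.

An element $u\in L$ contributes $w_u/H$ to $b_1$ if $u\in O$, and $\frac{w_u}H\cdot\frac{1/j-p_u}{1-p_u}$ otherwise. Both amounts are at least $\frac{w_u}H(1/j-p_u)\ge0$. Thus, $y(S)$ is a sum of non-negative vectors over the elements of $S$, and
$$b_1\ge\bar b-\frac{\langle w,p\rangle}H=\bar b-1.$$
We also have $b_2\ge\bar b-w(O)/(jH)\geq\bar b-1$ and $w(T)\le2H$. Hence, $y(S)\in\Omega$.

Apply Lemma 6.3 to $\Psi_1$ and $\Psi_2$ separately, and let $\hat\Psi$ be the sum of the results. By Observation 2.3,
$$f(S)=\hat\Psi(y(S))\qquad\text{and}\qquad g(S)=\hat\Psi(\bar y(S))$$
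are non-negative submodular functions. They are bounded by a constant, and $g$ is deterministic.

For an independent set $S$, we have $\|a\|_1+\|b\|_1=w(S)/H\le1$, and so $g(S)\le B+2\xi$. By lossless rounding, the same bound holds for the multilinear extension of $g$ on $P$.

*Indistinguishability.* Fix $S$. We bound the probability that a coordinate of $y(S)$ deviates from its mean by more than a given positive constant.

- For $h$ and $z$, it is $O(e^{-\Omega(k)})$, by Hoeffding's bound for sampling without replacement.
- For $a$, it is $O(e^{-\Omega(H)})$, by Lemma 4.4 with $K=2$.
- For $b$, suppose first that $w(S\cap L)\le CH$. Then Lemma 4.4, with $d_u=w_u/(j(1-p_u))\le w_u$ on $S\cap L$, gives the same bound as for $a$.

If $w(S\cap L)>CH$, no bound on $b$ is needed. In this case $\|y(S)\|_1\ge C$, so $\hat\Psi_2(y(S))=\hat\Psi_2(\bar y(S))$ always holds. Altogether,
$$\Pr[f(S)\ne g(S)]\le\pi,\qquad\text{where }\pi=O\big(e^{-\Omega(\min\{H,k\})}\big).$$

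*The hidden solution.* Take $Y\subseteq O$ as in Lemma 2.2. The base $(B_0\setminus Z)\cup Y$ has weight at most $H$, and therefore $w(Y)\le w(Z)\le\xi H$. The set
$$S^*=(O\setminus Y)\cup\big(Z\setminus(Z'_1\cup Z''_1)\big)$$
is independent. Its blocks $h$ and $z$ are those of $y^*$, since $O\setminus Y$ is disjoint from $Z$. Its blocks $a$ and $b$ are within $\ell_1$-distance $2\xi$ of those of $y(O)$.

In $y(O)$ we have $a_1+b_1=1$, and the other coordinates of $a$ and $b$ vanish. By Lemma 4.4, after adjusting the constants in $\pi$, we have $|a_1-\theta|\le\xi$ with probability at least $1-\pi$. Thus, the expected optimal value of $f$ is at least $\Psi(y^*)-O(\xi)-O(\pi)$.

Lemma 2.4 now gives $\delta\le O(\xi)+O(\pi\cdot Q(M,\alpha))$. By the choice of $\xi$, we get $Q(M,\alpha)=\Omega(1/\pi)$. Lemma 4.2 completes the proof. ∎

It remains to choose $\Psi$. Let $\mathrm{cut}(h)=h_1(1-h_2)+h_2(1-h_1)$. For a small constant $\eta\in(0,1)$, let $\sigma$ be the convolution of $\min\{t,1\}$ with a smooth symmetric density supported on $[-\eta,\eta]$. Then $\sigma$ is smooth, concave and non-decreasing. Moreover,
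$$\sigma(0)=0,\qquad\sigma(t)\le\min\{t,1\},\qquad\sigma(1)\ge1-\eta,\qquad\sigma(t)=1\text{ for }t\ge2.$$

*Proof of the lower bound in Theorem 1.3(c).* We take $j=4$, and adapt the instance of Oveis Gharan and Vondrák [OV11]:
$$
\Psi_1=\frac34\sum_{i=1}^2a_i(1-h_i)+\frac4\tau\,\mathrm{cut}(h),
$$
$$
\Psi_2=\tau\sum_{i=1}^2(1-h_i)\Big[1-\big(1-\sigma(b_{2i-1}/\tau)\big)\big(1-\sigma(b_{2i}/\tau)\big)\Big].
$$
Both functions have non-positive second partial derivatives, and obey the second condition of Definition 6.2 by symmetry. The third condition is vacuous for $\Psi_1$ when $C$ is large. If $y\in\Omega$ and $\bar b\ge3$, then every $b_i$ is at least $2$, and so $\Psi_2=\tau(2-h_1-h_2)$ depends only on $\bar y$. Since $\tau\ge1-2c$, both functions are $C$-admissible for some $C$ depending only on $c$ and $\eta$.

Let $A=\frac34+\frac\tau4+\frac4\tau$, which lies in $[4,5/\tau]$. Then $\Psi(y^*)\ge A-\eta$.

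Consider now a vector $y=\bar y$, and denote the common values in its blocks by $a,b,h$, where $2a+4b\le1$. Using $2t-t^2\le\frac32t+\frac1{16}$ for $t=\sigma(b/\tau)\le b/\tau$, we get
$$
\Psi(y)\le(1-h)\Big(\frac{3a}2+3b+\frac\tau8\Big)+\frac8\tau h(1-h)\le(1-h)\Big(\frac34+\frac\tau8\Big)+\frac8\tau h(1-h).
$$
Writing $\Delta=|h-\frac12|$, the last expression is at most
$$\frac A2-\frac\tau{16}+\Delta-\frac{8\Delta^2}\tau\le\frac A2-\frac\tau{32}\le A\Big(\frac12-\frac{(1-2c)^2}{160}\Big).$$
Thus, for every $\alpha>\frac12-\frac{(1-2c)^2}{160}$, Proposition 6.4 applies once $\eta$ is small enough. ∎

*Proof of Theorem 1.3(d).* We take $c=1/j$, so that $\tau=1$, and use a variant of the instance of [FK26]:
$$
\Psi_1=\frac{1-h_1h_2}j\sum_{i=1}^jz_i+\mathrm{cut}(h),\qquad\Psi_2=\frac56\sum_{i=1}^j\sigma(b_i)(1-z_i).
$$
These functions are admissible for the same reasons as before, and $\Psi(y^*)\ge\frac{17}6-\frac1j-\eta$. For $y=\bar y$ with $\|b\|_1\le1$,
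$$
\Psi(y)\le\tfrac56(1-z)+z(1-h^2)+2h(1-h)\le\max\big\{\tfrac56+\tfrac12,\ 1+2h-3h^2\big\}\le\tfrac43 ,
$$
where the second inequality holds since the middle expression is linear in $z$. As $\frac43\big/\frac{17}6=\frac8{17}$, Proposition 6.4 applies to every $\alpha>8/17$ once $j$ is large and $\eta$ is small. ∎

## A Proof of Lemma 6.3

We follow the logarithmic cut-off idea of [Von13]. As in [CGL+26], we use only a first-order balance condition instead of a symmetry group. Constants hidden by $O(\cdot)$ depend only on $C$ and the dimension.

Let $t=\|y-\bar y\|_2$ and $E(y)=\Psi(y)-\Psi(\bar y)$. The vector $\nabla\Psi(\bar y)$ is constant on each block. It is therefore orthogonal to $y-\bar y$, and $\nabla E(y)=\nabla\Psi(y)-\nabla\Psi(\bar y)$. The bound on the second derivatives now gives
$$E=O(t^2)\qquad\text{and}\qquad\|\nabla E\|_2=O(t).$$

Fix a smooth function $\psi_0\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a small $\vartheta\in(0,1)$, define
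$$\psi(y)=\psi_0\big(1+\vartheta\ln(t/\vartheta)\big),$$
with $\psi=0$ when $t=0$. Then $\psi=1$ for $t\ge\vartheta$, and $\psi=0$ for $t\le\zeta\triangleq\vartheta e^{-1/\vartheta}$. The first and second derivatives of $\psi$ are $O(\vartheta/t)$ and $O(\vartheta/t^2)$, respectively.

The function $\tilde\Psi(y)=\Psi(\bar y)+\psi(y)E(y)$ is a convex combination of $\Psi(\bar y)$ and $\Psi(y)$. Hence, it is non-negative, and it differs from $\Psi$ by $O(\vartheta^2)$. Its Hessian is
$$
(1-\psi)\nabla^2[\Psi(\bar y)]+\psi\nabla^2\Psi+\big[\nabla\psi\,\nabla E^{\top}+\nabla E\,\nabla\psi^{\top}+E\,\nabla^2\psi\big].
$$
The first two terms are entry-wise non-positive. The entries of the last term are $O(\vartheta)$. They vanish when $\|y\|_1>C$, because $E$ and $\nabla E$ vanish there.

Finally, define
$$\hat\Psi(y)=\tilde\Psi(y)+C'\vartheta\Big(1-e^{-\sum_iy_i}\Big).$$
The added term is non-negative and depends only on $\bar y$. All its second partial derivatives are negative, and they are at most $-C'\vartheta e^{-C}$ when $\|y\|_1\le C$. Thus, a large enough $C'=O(1)$ makes all the second partial derivatives of $\hat\Psi$ non-positive. A small enough $\vartheta$ then gives $|\hat\Psi-\Psi|\le\xi$. If $t\le\zeta$ or $\|y\|_1\ge C$, then $\psi E=0$, and so $\hat\Psi(y)=\hat\Psi(\bar y)$. ∎
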